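# Limits of Graph Size Reduction in Municipal Flood Mitigation: a Linear Worst-Case Lower Bound for Grid Terrains

Claude

*Autonomous unpublished manuscript*

**Abstract**
Optimization models for flood mitigation are made tractable by replacing the terrain with a much smaller graph. In the model of Boeckmann and Thielen, this step reduces the number of nodes by factors of several hundred or more, but it has no error guarantee. We show that, in the worst case, no reduction that is reliable for all combinations of actions can save more than a logarithmic factor. For every fixed rain depth of at most 1 m, we construct grid terrains with at most $n$ cells, one building, and $O(\log n)$ possible single-cell embankments. Any summary that distinguishes, for every set of embankments, a dry building from one under 1 m of water needs $\Omega(n)$ bits on one of these terrains. The terrains themselves take $O(n\log n)$ bits. The bound also holds if the actions are basins of variable depth, up to $n$ meters, on just four cells. The proof constructs a planar network of pits that attains the information lower bound known for sums of hinge functions in three variables.

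**Keywords** Flood mitigation · Graph size reduction · Lower bounds · Planar networks

## 1 Introduction

A digital terrain model of a municipality has millions of cells, most of which carry neither a building nor a possible precautionary measure. These cells matter only through the water that they store or pass on. It is therefore natural to replace them by a smaller structure before optimizing.

The placement of flood barriers is optimized in [1], and a mixed-integer programming approach that scales to municipalities is developed by Boeckmann and Thielen [2]. Flood queries on terrains where water splits among several downhill directions are studied in [3]. Channels and switches molded into a terrain are used in [4] to prove a hardness result for imprecise terrains, and we use building blocks of this kind as well.

Size reduction is better understood for other networks. Minimum cuts between $k$ terminals are preserved exactly by a graph whose size depends only on $k$ [5]. For planar graphs, size $2^{\Omega(k)}$ can be necessary [6], while size $k\cdot\mathrm{poly}(\log k/\varepsilon)$ suffices for relative error $\varepsilon$ [7]. For nonlinear resistors, a recent result [8] shows that three-terminal networks on the nonplanar graph $K_{3,N}$ can require $\Omega(\varepsilon^{-1/3}/\log(1/\varepsilon))$ edges.

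The work closest to ours in technique concerns sums of hinge functions $(\langle a,x\rangle-b)^+$, where $t^+:=\max\{t,0\}$. Such a function describes the overflow of a pit. Building on [9], Li, Lin, and Woodruff [10] show that storing a normalized sum of hinge functions in $d$ variables with error $\varepsilon$ requires $\Omega(\varepsilon^{-2d/(d+3)})$ bits. Corresponding entropy bounds are proved in [11] by means of almost orthogonal ridge functions, an idea on which we rely. For $d=3$, the bound is $\Omega(1/\varepsilon)$. It does not carry over to terrains, because three pits that are each fed directly by the same three sources already form a $K_{3,3}$, and streams on a terrain cannot cross.

### 1.1 The Graph Size Reduction

The preprocessing in [2, Section 3.1.3] coarsens, deletes, and contracts nodes. On three real regions, it reduces their number by factors between 382 and 2594. It uses the rain depth and the locations of the buildings and possible actions. The resulting graph then has to serve for every choice of actions and every rating of the residents' willingness to cooperate.

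The accuracy of the approach is checked against simulations. We ask whether some other reduction could achieve comparable savings with a guarantee.

### 1.2 Our Contribution

We show that this is impossible in the worst case, even if the only guarantee is that the lowest and the highest hazard class of a single building are never confused. On grids with at most $n$ cells and at most $4\log_2 n$ possible single-cell embankments, this requires $\Omega(n)$ bits (Theorem 1 and Corollary 1). As many bits are needed to decide, for every cooperation rating, whether the optimal damage is zero.

Consequently, a reduced graph with $O(\log n)$-bit data needs $\Omega(n/\log n)$ nodes and arcs, whether or not it is planar or obtained by contraction. The unreduced graph matches this up to a factor $O(\log n)$. We are not aware of any earlier lower bound on the size of reduced flood models. Table 1 compares the result with the bounds mentioned above.

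**Table 1** Lower bounds for size reduction. In the last row, $\varepsilon=\Theta(1/n)$ is the tolerated error in volume divided by the total rain volume

| Reference | Object | Planar | Error allowed | Lower bound |
|---|---|---|---|---|
| [6] | Cuts, $k$ terminals | ✓ | | $2^{\Omega(k)}$ edges |
| [8] | Nonlinear resistors | | ✓ | $\Omega(\varepsilon^{-1/3}/\log(1/\varepsilon))$ edges |
| [10] | Hinge sums, three variables | | ✓ | $\Omega(1/\varepsilon)$ bits |
| This paper | Grid terrains, uniform rain | ✓ | ✓ | $\Omega(1/\varepsilon)$ bits |

To overcome planarity, we let three sources feed $m=\Theta(n^{1/3})$ parallel streams that slowly mix with their neighbors. The proportions of the three sources then vary both across and along the slope. This yields a two-parameter family of mixtures without any crossing, and the information is stored in $\Theta(m^3)$ pits along the streams. The main difficulty is that the overflow of each pit returns to the streams and disturbs the pits below it.

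## 2 Problem Description and Input Data

We recall the model of [2, Sections 2 and 3.1]. Lengths are measured in meters and volumes in cubic meters.

A *terrain* is a rectangular grid of unit cells, each of which has a height. Cells sharing a side are connected by an arc from the higher to the lower one, with ties broken by a fixed order. The *slope* of an arc is the height difference of its ends. Its *ratio* is its slope divided by the total slope of the arcs leaving its start node.

An *action* is an embankment, which raises a cell, or a basin, which lowers it. If several basins are built on one cell, the deepest one counts. After a set $D$ of actions has been taken, arcs are reversed where necessary and keep their ratios.

Every cell receives a rain volume $\rho\in(0,1]$ at a constant rate. A node with outgoing arcs forwards all its water in proportion to their ratios. A node without outgoing arcs, called a *leaf*, stores its water. When the water surface at a leaf reaches its lowest parent, the leaf is *joined* to this parent. The arcs between the two disappear, and the parent takes over the area and the other incoming arcs of the leaf. This is the process computed by [2, Algorithm 6]. Water levels never decrease during it.

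Our terrains have one building, which lies within one cell. It has hazard class zero, and causes no damage, if it is dry at the end. Otherwise the damage is positive, and a level above 50 cm gives the highest hazard class, four. Actions are permitted on properties rated *green* and forbidden on properties rated *black*.

The rain depth $\rho$ is fixed throughout. Constants in Sections 3 and 4 may depend on it.

## 3 Construction of the Terrains

We first introduce an abstract description of terrains with parallel channels (Section 3.1). We then define a large family of well-separated functions (Section 3.2) and show that these terrains compute them (Section 3.3).

### 3.1 Channel Programs

**Definition 1** A *channel program* acts on the contents $u_1,\dots,u_q\ge0$ of $q$ channels, which are initially empty. It is a sequence of *rounds*, each with two steps:

1. *Links* act on disjoint pairs of neighboring channels. A link from $i$ to $i'$ with fraction $\beta\in(0,1]$ moves the volume $\beta u_i$ from $i$ to $i'$.
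2. Each $u_i$ is replaced by $(u_i-c_i)^+$ for a prescribed $c_i\in[-\rho,1]$. Unless stated otherwise, $c_i=0$.

A program may contain two types of actions:

- A *gate* is a link with fraction $1/2$ whose target $i'$ is always empty at the start of the round and has $c_{i'}=0$. If the action is taken, the link moves nothing, and $u_i$ increases by an unspecified amount in $[0,40]$.
- A *basin* increases one number $c_i$ of one round by its depth. If several basins are taken at the same place, the deepest one counts.

We require that, for every set $D$ of actions, the final contents do not depend on the unspecified amounts and vanish outside a designated output channel. The final content of this channel is denoted by $\mathrm{out}(D)$.

The following proposition is proved in Appendix 1.

**Proposition 1** *Consider a program with $q$ channels and $r$ rounds for which $\nu:=4(r+1)(2q+1)$ is sufficiently large. There is a terrain with $4(r+1)$ rows and $2q+1$ columns whose building is dry if $\mathrm{out}(D)=0$ and has water level at least 1 if $\mathrm{out}(D)\ge4$.*

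*Each gate becomes a single-cell embankment of height 2, and each basin becomes a single-cell basin of the same depth. The cells of the actions and of the building depend only on $r$ and on their positions in the program. The heights are pairwise distinct multiples of $\nu^{-5}$ of absolute value $O(\nu)$, and adjacent heights differ by less than 60.*

### 3.2 A Large Family of Runoff Functions

Let $\eta\in(0,1/3600]$ be a small constant, and let $L$ be a large constant multiple of 5. For a positive multiple $m$ of 12, we set

$$\omega:=Lm,\qquad \delta:=\frac{\eta}{10m\omega^2},\qquad \theta_i:=\frac{(i-1/2)\pi}{m}\quad(i=1,\dots,m).$$

**Inflow** For $s=(x,y,z)$ in the box $S:=[\frac12,\frac52]\times[-\frac1{10},\frac1{10}]^2$, stream $i$ starts with

$$u_{0,i}(s):=x+y\cos\theta_i+z\cos2\theta_i\in[0,3].$$

**Mixing** Let $P$ be the symmetric stochastic $m\times m$ matrix given by $(Pu)_i=(u_{i-1}+2u_i+u_{i+1})/4$, where the indices $0$ and $m+1$ are read as $1$ and $m$. We write $Q:=P^m$.

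**Retention** Let $\varphi(u):=u+\frac\eta m(u^2-6u)$, and let $\hat\varphi$ be its piecewise linear interpolant on $[0,3]$ with knots at the multiples of $1/\omega$. Let $\psi$ be linear between consecutive integers, with values $1,-3,3,-1$ at $1,2,3,4$ and value zero at all other integers.

An index $j=(t,i)$ refers to stream $i$ in stage $t\in\{0,\dots,m-1\}$. Let $J$ be the set of indices with $m/3<i\le5m/12$. A *code word* $\sigma$ consists of bits $\sigma_{j,l}$ for $j\in J$ and $0\le l<\omega/5$, so its length is $N:=m^2\omega/60$. For $j\in J$, we define

$$\varphi^\sigma_j(u):=\hat\varphi(u)+\delta\sum_l\sigma_{j,l}\,\psi\big(\omega(u-1)-5l\big).$$

For $j\notin J$, we set $\varphi^\sigma_j:=\hat\varphi$.

**Observation 1** On $[0,3]$, each $\varphi_j^\sigma$ has the form

$$\varphi^\sigma_j(u)=u-\sum_{k=1}^{3\omega}\lambda_k\min\{u,k/\omega\}\quad\text{with}\quad 0<\lambda_k\le\frac{3\eta}{m\omega}.$$

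In particular, $\sum_k\lambda_k<1$, all slopes lie in $[0,1]$, and $[0,3]$ is mapped into itself.

**Proof** The slope of $\hat\varphi$ increases by $2\eta/(m\omega)$ at each inner knot. The second differences of $\psi$ at $0,\dots,5$ are $1,-5,10,-10,5,-1$, and consecutive copies of $\psi$ share only an end point. Hence, the code word changes each increase by at most $10\delta\omega=\eta/(m\omega)$. Let $\lambda_k$ be the resulting increase at $k/\omega$ for $k<3\omega$. The last piece has slope $1-\eta/(m\omega)$, so we take $\lambda_{3\omega}:=\eta/(m\omega)$. Both sides now have the same slopes and vanish at zero. □

Applying the retention functions entrywise, we define

$$u^\sigma_0:=u_0(s),\qquad u^\sigma_{t+1}:=Q\,\varphi^\sigma_t(u^\sigma_t),\qquad F_\sigma(s):=\sum_{i=1}^m u^\sigma_{m,i}.$$

The central property of these *runoff functions* is proved in Appendix 2.

**Proposition 2** *There are constants $\eta$, $L$, and $c_0>0$ such that the following holds for every $m$. If two code words $\sigma,\sigma'$ differ in at least $N/4$ bits, then*

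$$\max_{s\in S}|F_\sigma(s)-F_{\sigma'}(s)|\ge c_0/m^2.$$

### 3.3 Computing the Runoff Functions by Channel Programs

We fix these constants and an integer $K\ge11/c_0$, and we scale all volumes by $\Lambda:=Km^2$. Let $B$ be the least integer with $M:=2^B-1\ge3\Lambda m$.

The program for $\sigma$ uses the following channels, from left to right:

- a *workspace* consisting of the channels $1,\dots,m$,
- the channel $m+1$,
- four *carriers* for volumes $V_3,V_2,V_1,V_0$, and
- the streams $m,m-1,\dots,1$, each followed by two auxiliary channels.

Links with fraction 1 merge contents or move them through empty channels.

**Observation 2** Suppose that the workspace is empty except for a volume $u$ in channel $m$. For $d>0$, this volume can be replaced by $u+d$ or by $(u-d)^+$ in $O(m+d/m)$ rounds.

**Proof** Spread $u$ evenly over the workspace. Run $r=\lceil d/(\rho m)\rceil$ rounds with $c_i=-d/(mr)$ or $c_i=d/(mr)$, respectively, in all workspace channels. Then merge the contents again. □

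The program has four phases.

**Phase 1: Filling the carriers.** The carriers are filled from right to left, in one of two ways.

(a) For each carrier and each $k=0,\dots,B-1$, add $2^{k+1}$ to channel $m$ and place a gate from $m$ to $m+1$. Empty channel $m$ by subtracting $2^{k+1}+40$, and move the content of channel $m+1$ to the carrier. The carrier gains $2^k$ if the action is not taken, and nothing otherwise.

(b) For each carrier, add $M$ to channel $m$. Offer basins of depths $1,\dots,M$ on this channel in the next round, and move the remainder to the carrier.

In both cases, every vector $(V_0,\dots,V_3)\in\{0,\dots,M\}^4$ results from some set of actions. Omitting actions never decreases any of the four volumes. The phase takes $O(mB+M/m)=O(m^2)$ rounds.

**Phase 2: Creating the inflow.**

**Lemma 1** *There are constants $\kappa_0,\kappa_1,\kappa_2>0$, depending only on $m$, and $O(m^2)$ rounds of links that move all of $V_0,V_1,V_2$ into the streams and have the following property. For $s\in S$, the volumes*

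$$V(s):=\Lambda\cdot\big(\kappa_0(x+y+z),\ \kappa_1(2x-6z),\ \kappa_2(x-y+z)\big)$$

*are positive, have sum at most $3\Lambda m$, and yield the stream contents $\Lambda u_0(s)$.*

**Proof** With $\tau_i:=\tan^2(\theta_i/2)$, we have $u_{0,i}=(1+\tau_i)^{-2}p(\tau_i)$, where

$$p(\tau)=p_0+p_1\tau+p_2\tau^2:=(x+y+z)+(2x-6z)\tau+(x-y+z)\tau^2.$$

All three coefficients are positive on $S$. We evaluate $p$ by Newton's divided differences. Set $\tau_{-1}:=\tau_0:=0$, start with registers $A_k=p_k$ and $O_i=0$, and execute for $i=1,\dots,m$:

$$A_1\leftarrow A_1+(\tau_i-\tau_{i-2})A_2,\qquad A_0\leftarrow A_0+(\tau_i-\tau_{i-1})A_1,\qquad O_i\leftarrow O_i+(1+\tau_i)^{-2}A_0.$$

By induction, $A_1=p_1+(\tau_i+\tau_{i-1})p_2$ and $A_0=p(\tau_i)$ after step $i$. Thus, $O_i=u_{0,i}$.

To make this computation conserve volume, we assign weights to the registers, going backwards in time. At the end, each $O_i$ has weight 1 and each $A_k$ has weight 0. Before an instruction $R'\leftarrow R'+\gamma R$, the weight of $R$ is its weight afterwards plus $\gamma$ times the weight of $R'$. The other weights are unchanged. All factors $\gamma$ are positive, so the initial weights $\kappa_k$ of the $A_k$ are positive.

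Let the channel of each register hold $\Lambda$ times its weight times its value. Each instruction then moves a fixed fraction in $[0,1]$ of the content of $R$ to $R'$. Between carriers, this takes at most one link. The volume for $O_i$ reaches stream $i$ through $O(m)$ channels that are still empty. The carriers end with weight zero, so they are emptied for all initial contents. By conservation, the entries of $V(s)$ sum to $\Lambda\sum_iu_{0,i}\le3\Lambda m$. □

**Phase 3: Retention and mixing.** Each stage $t=0,\dots,m-1$ first applies the functions $\varphi^\sigma_{t,i}$ to all streams in parallel. Consider a stream with content $\Lambda u$ and the numbers $\lambda_k$ of Observation 1. For $k=1,\dots,3\omega$, do the following:

1. Move $\lambda_k\Lambda u$, which is a fixed fraction of the remaining content, to the first auxiliary channel.
2. Subtract $\lambda_k\Lambda k/\omega\le K$ there, using $K$ rounds.
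3. Move what is left to the second auxiliary channel.

Afterwards, return the content of the second auxiliary channel to the stream. For $u\in[0,3]$, the stream now holds

$$\Lambda\Big(\big(1-\textstyle\sum_k\lambda_k\big)u+\sum_k\lambda_k(u-k/\omega)^+\Big)=\Lambda\varphi^\sigma_{t,i}(u).$$

The stage then applies $P$ exactly $m$ times. For one application, each stream sends half its content into the adjacent auxiliary channel on each side on which it has a neighboring stream. The two volumes between neighboring streams are merged, split evenly, and returned. This takes $O(1)$ rounds, so the whole phase takes $O(m(\omega+m))=O(m^2)$ rounds.

Let $Y_\sigma(V)$ be the total content of the streams after Phase 3, as a function of $V=(V_0,V_1,V_2)\ge0$. All steps of Phases 2 and 3 are monotone and nonexpansive in the $\ell_1$-norm, and none adds water. We obtain the following.

**Observation 3** The function $Y_\sigma$ is nondecreasing and 1-Lipschitz in the $\ell_1$-norm. Moreover, $0\le Y_\sigma(V)\le V_0+V_1+V_2$, and $Y_\sigma(V(s))=\Lambda F_\sigma(s)$ for $s\in S$.

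**Phase 4: Comparison.** Merge all contents into channel $m$ and subtract $M$. This takes $O(m^2)$ rounds and gives

$$\mathrm{out}_\sigma(D)=\big(Y_\sigma(V)+V_3-M\big)^+.\tag{1}$$

The program has $4m+5$ channels and $O(m^2)$ rounds. Its length and the positions of its actions do not depend on $\sigma$.

## 4 Lower Bounds

We can now prove the main result.

**Theorem 1** *For every rain depth $\rho\in(0,1]$, there is a constant $c>0$ such that, for all sufficiently large $n$, there is a family of at least $2^{cn}$ terrains with the following properties.*

1. *The terrains share one grid with at most $n$ cells, one building, and one set of possible actions. The actions can be chosen to be either*

   *(a) at most $4\log_2n$ single-cell embankments of height 2, or*

   *(b) single-cell basins with integer depths of at most $n$, located on four cells.*

2. *In each terrain, the heights are pairwise distinct numbers with $O(\log n)$ bits, and adjacent heights differ by less than 60.*

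3. *For any two terrains of the family, there is a set $D$ of actions such that the building is dry under $D$ in one terrain, while its water level is at least 1 under every subset of $D$ in the other.*

**Proof** We use the Gilbert–Varshamov argument. By Hoeffding's inequality, a Hamming ball of radius $N/4$ contains at most $2^Ne^{-N/8}$ code words. A greedy choice therefore yields at least $e^{N/8}$ code words with pairwise distance at least $N/4$. We apply Proposition 1 to their programs.

Both the number of cells and $2^B$ are at most $Cm^3$ for a constant $C$. Let $m$ be the largest multiple of 12 with $Cm^3\le n$. Then $N=Lm^3/60=\Omega(n)$, and Properties 1 and 2 hold.

Let $\sigma\ne\sigma'$ be two of the chosen code words. Proposition 2 and Observation 3 give a point $s\in S$ with

$$|Y_\sigma(V(s))-Y_{\sigma'}(V(s))|\ge Kc_0\ge11.$$

Round $V(s)$ down to an integer vector $V$. Each of the two values changes by less than 3, so we may assume that $Y_{\sigma'}(V)\ge Y_\sigma(V)+5$. The entries of $V$ and the number $V_3:=M-\lceil Y_\sigma(V)\rceil$ lie in $\{0,\dots,M\}$. Hence, they result from some set $D$ of actions.

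By (1), we have $\mathrm{out}_\sigma(D)=0$ and $\mathrm{out}_{\sigma'}(D)\ge4$. By monotonicity, $\mathrm{out}_{\sigma'}(D')\ge4$ for all $D'\subseteq D$. Proposition 1 now yields Property 3. □

A *summary* assigns a bit string to each terrain. We do not restrict the time needed to compute or evaluate it. The evaluation may use $\rho$, the dimensions of the grid, the building, and the list of actions for free.

**Corollary 1** *A summary needs $\Omega(n)$ bits on some terrain of Theorem 1 if it permits either of the following:*

1. *for every set of actions, distinguishing a dry building from one with water level at least 1;*
2. *in case (a), with each embankment on its own property and an unlimited budget, deciding for every green/black rating whether the optimal damage is zero.*

**Proof** Take two terrains of the family and the set $D$ from Property 3. In the first task, they require different answers for $D$. In the second task, they require different answers when exactly the properties carrying actions from $D$ are green. Hence, all terrains of the family receive different strings. □

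The first task is solved by any summary that predicts the water level with an error below 50 cm, or the hazard class with an error of at most one class. The second is solved by any summary that approximates the optimal damage within a finite factor.

**Corollary 2** *Suppose that the terrains of case (a) are replaced by graphs that carry $O(\log n)$ bits per node and arc and permit one of these tasks. Then one of the graphs has $\Omega(n/\log n)$ nodes and arcs in total.*

**Proof** A graph of this kind with $k\le n$ nodes and arcs can be written down with $O(k\log n)$ bits. □

The original graphs have $O(n)$ nodes and arcs and take $O(n\log n)$ bits. Both corollaries are thus optimal up to a factor $O(\log n)$.

## 5 Conclusion

In the model of [2], the size of a reliable reduced graph cannot be bounded by any function of the number of cells that carry buildings or actions. Five such cells can already force a linear number of bits if deep basins are allowed. With embankments of fixed height, logarithmically many cells have the same effect.

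This is a worst-case statement, and it does not contradict the good practical results of [2]. Our terrains have linearly many pits and finely tuned heights. Moreover, the decisive volume is only a fraction $\Theta(1/n)$ of the total rain, and the summary has to serve all action sets or all ratings. A reduction with substantial guaranteed savings must therefore restrict the terrains, tolerate errors that grow with the rain volume, or answer fewer questions. We leave open whether the linear bound persists when all heights are multiples of one centimeter.

## Appendix 1. Proof of Proposition 1

We append a last round without links in which all $c_i=1$. We first construct a terrain with real heights that simulates the program exactly, and we round the heights afterwards.

### Appendix 1.1. Layout

Number the rows from top to bottom, and let $H(y):=-4y$. Channel $i$ occupies column $2i$. The cells of the odd columns are *walls*, with height $H(y)+10$ in row $y$.

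A round occupies four rows $y,\dots,y+3$. The channel cells in rows $y$, $y+1$, and $y+3$ have heights $H(y)$, $H(y+1)$, and $H(y+3)$. The channel cell $p$ in row $y+2$ is a *pit* of height $H(y+3)-d_p$, where the depth $d_p\in[\rho,41]$ is chosen below. The next cell in the channel is the *spillway* of $p$. It is the lowest neighbor of $p$.

For a link from $i$ to $i'$ with fraction $\beta$, we change three heights:

- The wall between the two channels in row $y$ becomes a *link cell* of height $H(y)-\beta$.
- The cell of channel $i$ in row $y+1$ gets height $H(y)-(1-\beta)$. If $\beta=1$, it counts as lower than the cell of channel $i$ in row $y$.
- The cell of channel $i'$ in row $y$ gets height $H(y)-2$.

The cell of channel $i$ in row $y$ then has two outgoing arcs, with ratios $\beta$ and $1-\beta$. The link cell has one outgoing arc, which leads to channel $i'$.

The embankment of a gate is placed on its link cell. Building it raises this cell to $H(y)+3/2$, which reverses only the arc from channel $i$. Basins are placed on the corresponding pits. The building is placed on the last spillway of the output channel.

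### Appendix 1.2. Characterization of the Flows

Initially, the leaves are exactly the pits. A node loses an outgoing arc only when a leaf is joined to it, and every spillway outside the last row keeps its arc to the next row. Hence, new leaves first arise only when pits of the last round are joined to their spillways. For now, we let these new leaves store any amount of water without being joined further.

Consider a pit $p$. Let $X$ be the total volume arriving at $p$ as rain or over its original incoming arcs, excluding the arc from the spillway. Let $Z$ be the total volume arriving at the spillway as rain or over its original incoming arcs. Let $\gamma$ be the ratio of the arc from the spillway to $p$.

The pit fills if and only if $X+\gamma Z\ge d_p$. The spillway passes on $X+Z-d_p$ in this case and $(1-\gamma)Z$ otherwise. In both cases, this volume equals

$$(1-\gamma)Z+(X+\gamma Z-d_p)^+.$$

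We call $X+\gamma Z$ the *inflow* of $p$ and the second summand its *overflow*. In the last round, $\gamma=1$ and the overflow is stored.

All total volumes can therefore be computed in an acyclic network. Every cell other than a pit splits its water in fixed proportions, and every pit sends its overflow directly to the cell following its spillway.

**Lemma 2** *The depths $d_p\in[\rho,41]$ can be chosen so that, for every set of actions, the overflows of each round equal the contents of the channels after that round.*

**Proof** Let $r_p$ be the inflow of $p$ in this network when no action is taken and all overflows are discarded. The rain on $p$ and on the preceding channel cell gives $r_p\ge2\rho$.

A wall receives water only from the rain and from the wall in the previous row. It passes at most the share $4/10$ to the next wall, since that arc has slope 4 and an arc to a channel has slope at least 6. Thus, at most $2\rho$ passes through any wall.

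Water counted in $r_p$ enters the channels or link cells at one of at most eight cells. These are $p$, its spillway, and the three preceding cells of its channel, and possibly a link cell and two cells of the other channel. Each of them receives at most $5\rho$ from the rain and from at most two walls. Hence, $r_p\le40$.

Let $c_p$ be the number $c_i$ belonging to $p$. Through the ratios, $r_p$ depends continuously on the vector $d$ of all depths. The map $d\mapsto(c_p+r_p(d))_p$ sends the box with sides $[\rho,41]$ into itself. By Brouwer's fixed-point theorem, we can choose $d$ such that $d_p=c_p+r_p$ for all pits.

We now use induction over the rounds. Let $u$ be the content of a channel after the link step. If the channel is not part of a gate whose action is taken, linearity shows that its pit has inflow $u+r_p$. The overflow is $(u-c_p)^+$, as required. A basin increases $d_p$ by its depth and changes no ratio.

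Now suppose that the action of a gate from $i$ to $i'$ is taken. Then the previous overflow of channel $i$ stays in this channel. In addition, part of the rain water that reached the pit $p'$ of channel $i'$ now reaches the pit of channel $i$. This amount lies in $[0,r_{p'}]\subseteq[0,40]$. Channel $i'$ was empty and $c_{p'}=0$, so the inflow of $p'$ is at most $r_{p'}=d_{p'}$, and its overflow is zero. This agrees with Definition 1. □

### Appendix 1.3. Rounding and Water Levels

Number the cells from $0$ to $\nu-1$ in order of nondecreasing height, respecting the tie rule. Replace the height $h$ of cell number $k$ by

$$\nu^{-4}\lfloor\nu^4h\rfloor+k\nu^{-5}.$$

The new heights increase strictly with $k$ and differ from the old ones by less than $\nu^{-4}$. Thus, all arc directions and the lowest neighbors of all pits are preserved, also after actions are taken. Adjacent heights differed by at most 55 before rounding, so they differ by less than 60 afterwards.

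Each cell with several outgoing arcs in the original graph had total slope at least 1. Hence, all splitting proportions and all depths change by $O(\nu^{-4})$. The acyclic network is evaluated in at most $\nu$ steps, each of which empties one cell. Every step is nonexpansive in the $\ell_1$-norm, and the total volume is at most $\nu$. Rounding therefore changes the inflows of the last pits by $O(\nu\cdot\nu\cdot\nu^{-4})$, which is less than 1 for large $\nu$.

The last round has $c_i=1$, so the last pit of a channel that enters this round empty does not fill. If $\mathrm{out}(D)=0$, no last pit fills. Our provisional treatment of new leaves is then irrelevant, and the building is dry.

If $\mathrm{out}(D)\ge4$, only the last pit of the output channel fills, and its overflow exceeds 2. This volume is stored on the pit and its spillway, which have total area 2. All their other neighbors are more than 7 higher than the spillway. The true process agrees with the provisional one until the water reaches such a neighbor. In either case, the water level at the building reaches 1. □

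## Appendix 2. Proof of Proposition 2

We compare the runoff functions with a smooth system that does not depend on the code word. Appendix 2.1 expresses $F_\sigma-F_{\sigma'}$, up to a small error, as a sum of $|J|$ oscillating terms. Appendices 2.2 and 2.3 show that these terms are almost orthogonal.

In this appendix, $C$, $c$, and the constants in $O(\cdot)$ are positive and independent of $m$, $L$, $\eta$, and the code words.

The smooth system and its weights are given by

$$g_0:=u_0,\qquad g_{t+1}:=Q\varphi(g_t),\qquad w_{m-1}:=\mathbf 1,\qquad w_{t-1}:=Q\,\mathrm{diag}(\varphi'(g_t))\,w_t.$$

Their entries $g_j$ and $w_j$ are real polynomials in $s$. On $S$, we have $g_j\in[0,3]$. Since $\varphi'\in[1-6\eta/m,1]$ on $[0,3]$, we also have $w_j\in[\frac12,1]$ there.

Fix $\sigma$ and $\sigma'$, and let

$$f_j(u):=\frac{\varphi_j^\sigma(u)-\varphi_j^{\sigma'}(u)}{\delta}=\sum_l(\sigma_{j,l}-\sigma'_{j,l})\,\psi\big(\omega(u-1)-5l\big),\qquad E:=\sum_{j\in J}w_j\,f_j(g_j).$$

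Each $f_j$ is supported in $[1,2]$, is bounded by 3 in absolute value, and is $6\omega$-Lipschitz. For $j\notin J$, it is zero.

### Appendix 2.1. Interaction Between the Stages

**Lemma 3** *On $S$, it holds that $|F_\sigma-F_{\sigma'}-\delta E|\le15\,\delta\eta m/L$.*

**Proof** Since $\varphi''=2\eta/m$, the standard interpolation bounds give, for every code word,

$$|\varphi_j^\sigma-\varphi|\le\frac{\eta}{4m\omega^2}+3\delta\le\frac{\eta}{m\omega^2},\qquad |(\varphi_j^\sigma)'-\varphi'|\le\frac{\eta}{m\omega}+6\delta\omega\le\frac{2\eta}{m\omega}.\tag{2}$$

The second bound holds between the knots. Both $\varphi$ on $[0,3]$ and $Q$ are nonexpansive in the maximum norm. Summing the first bound over at most $m$ stages yields

$$|u_j^\sigma-g_j|\le\eta/\omega^2\quad\text{and}\quad|u_j^{\sigma'}-g_j|\le\eta/\omega^2.\tag{3}$$

Let $\Gamma_j\in[0,1]$ be the secant slope of $\varphi_j^{\sigma'}$ between $u_j^\sigma$ and $u_j^{\sigma'}$. If these two points coincide, let $\Gamma_j:=\varphi'(g_j)$. By (2) and (3),

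$$|\Gamma_j-\varphi'(g_j)|\le\frac{2\eta}{m\omega}+\frac{2\eta}{m}\cdot\frac{\eta}{\omega^2}\le\frac{3\eta}{m\omega}.$$

The differences $\Delta_t:=u_t^\sigma-u_t^{\sigma'}$ satisfy $\Delta_0=0$ and the exact recursion

$$\Delta_{t+1}=Q\big(\delta f_t(u_t^\sigma)+\mathrm{diag}(\Gamma_t)\Delta_t\big).$$

Define $W_{m-1}:=\mathbf 1$ and $W_{t-1}:=Q\,\mathrm{diag}(\Gamma_t)W_t$. Since $Q$ is symmetric and $Q\mathbf 1=\mathbf 1$, unrolling the recursion gives

$$F_\sigma-F_{\sigma'}=\mathbf 1^T\Delta_m=\delta\sum_{j\in J}W_j\,f_j(u_j^\sigma).$$

The recursions for $W$ and $w$ deviate by at most $3\eta/(m\omega)$ per stage, so $|W_j-w_j|\le3\eta/\omega$. Together with (3), this shows that

$$|W_jf_j(u_j^\sigma)-w_jf_j(g_j)|\le3\cdot\frac{3\eta}{\omega}+6\omega\cdot\frac{\eta}{\omega^2}=\frac{15\eta}{\omega}.$$

There are at most $m^2$ terms, and $\omega=Lm$. □

### Appendix 2.2. Separation of the Directions

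We let $P$ act on functions of $\theta$ by

$$(Pf)(\theta)=\tfrac14\big(f(\theta-\pi/m)+2f(\theta)+f(\theta+\pi/m)\big).$$

For an even $2\pi$-periodic function, this agrees with the action of the matrix $P$ on the values at $\theta_1,\dots,\theta_m$. The operator $Q$ multiplies the $k$-th Fourier coefficient by $\cos^{2m}(k\pi/2m)$.

For $k=1,2$, write this factor as $\exp(-\mu_k/m)$. The numbers $\mu_k$ are positive and tend to $k^2\pi^2/4$ as $m\to\infty$, so $c\le\mu_k\le C$. For $j=(t,i)$, we define $e_j$ by

$$g_j(s)=x+a_jy+b_jz+e_j(s),\qquad a_j:=\exp(-\mu_1t/m)\cos\theta_i,\quad b_j:=\exp(-\mu_2t/m)\cos2\theta_i.$$

The linear part is the $i$-th entry of $Q^tu_0$. Let $d_{jj'}:=\max\{|a_j-a_{j'}|,|b_j-b_{j'}|\}$.

**Lemma 4** *For $j,j'\in J$, it holds that $\|j-j'\|_\infty\le Cm\,d_{jj'}$.*

**Proof** For $j\in J$, we have $\theta_i\in[\pi/3,5\pi/12]$ and, hence, $a_j\ge c$ and $-b_j\ge c$. Thus, $\log a_j$ and $\log(-b_j)$ change by $O(d_{jj'})$ when $j$ is replaced by $j'$. The combination

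$$\mu_2\log a_j-\mu_1\log(-b_j)=\mu_2\log\cos\theta_i-\mu_1\log(-\cos2\theta_i)$$

does not depend on $t$. Its derivative with respect to the angle is $-\mu_2\tan\theta+2\mu_1\tan2\theta$, which is at most $-\mu_2$ on the interval. Therefore, $|\theta_i-\theta_{i'}|=O(d_{jj'})$. The identity $\mu_1t/m=\log\cos\theta_i-\log a_j$ then gives $|t-t'|/m=O(d_{jj'})$. □

We next show that the retention does not destroy this separation. Let $U_R:=\{s\in\mathbb C^3:|x|,|y|,|z|<R\}$. Working with complex $s$ allows us to bound derivatives by Cauchy's estimates.

**Lemma 5** *On $U_4$, all $j,j'\in J$ satisfy*

$$|w_j|\le2,\qquad|e_j|\le C\eta,\qquad|e_j-e_{j'}|\le C\eta\,d_{jj'}.$$

**Proof** Fix $s\in U_4$. Starting the recursion for $g_t$ with $x+y\cos\theta+z\cos2\theta$ yields even trigonometric polynomials $g_t(\theta)$ whose values at the $\theta_i$ are the $g_{t,i}$.

For a trigonometric polynomial with Fourier coefficients $\hat f_k$, let $\|f\|:=\sum_{k\in\mathbb Z}(1+|k|)^2|\hat f_k|$. This norm is submultiplicative, bounds $|f|$ and $|f'|$, and is not increased by $Q$. Since $1-\cos^{2m}(k\pi/2m)\le k^2\pi^2/(4m)$, we also have $|Qf-f|\le\pi^2\|f\|/(4m)$ pointwise.

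We have $\|g_0\|\le4(1+4+9)=56$. The functions $e_t=g_t-Q^tg_0$ satisfy $e_0=0$ and

$$e_{t+1}=Qe_t+\frac\eta m\,Q(g_t^2-6g_t).$$

If $\|e_t\|\le1$, then $\|g_t\|\le57$ and $\|g_t^2-6g_t\|\le3600$. By induction, $\|e_t\|\le3600\eta t/m\le1$ for all $t\le m$. It follows that

$$|e_t(\theta)|\le C\eta,\qquad|e_t'(\theta)|\le C\eta,\qquad|e_{t+1}(\theta)-e_t(\theta)|\le C\eta/m.$$

Hence, $|e_j-e_{j'}|\le C\eta\|j-j'\|_\infty/m$, and Lemma 4 applies. Finally, $|\varphi'(g_{t,i})|\le1+120\eta/m$ for all $t$ and $i$, which gives $|w_j|\le\exp(120\eta)\le2$. □

### Appendix 2.3. Almost Orthogonality

Fix a smooth function $\chi:\mathbb R^3\to[0,1]$ that is supported in the interior of $S$ and equals 1 on $[\frac34,\frac94]\times[-\frac1{20},\frac1{20}]^2$. For $j,j'\in J$, let

$$I_{jj'}:=\int\chi\,w_jw_{j'}\,f_j(g_j)\,f_{j'}(g_{j'})\,ds.$$

The next proof uses the classical method of integrating by parts along a suitable vector field.

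**Lemma 6** *If $\eta$ is below a sufficiently small absolute constant, then $|I_{jj'}|\le C(\omega d_{jj'})^{-3}$ for $j\ne j'$.*

**Proof** Write $d:=d_{jj'}$, which is positive by Lemma 4. We assume that $d=|a_{j'}-a_j|$. In the other case, $y$ is replaced by $z$ below.

Let $h:=g_{j'}-g_j$. Lemma 5 and Cauchy's estimates show that, on $U_3$,

$$\nabla g_j=(1,a_j,b_j)+O(\eta),\qquad\nabla h=(0,\ a_{j'}-a_j,\ b_{j'}-b_j)+O(\eta d).$$

Therefore,

$$T:=\partial_xg_j\,\partial_yh-\partial_yg_j\,\partial_xh=a_{j'}-a_j+O(\eta d),$$

so $|T|\ge d/2$ on $U_3$ for small $\eta$. Consider the vector field

$$X:=T^{-1}\big((\partial_xg_j)\,\partial_y-(\partial_yg_j)\,\partial_x\big).$$

It is real on $S$ and satisfies $Xg_j=0$ and $Xg_{j'}=1$. Its coefficients are holomorphic and $O(1/d)$ on $U_3$. Since $S$ is a compact subset of $U_3$, their derivatives of order at most three are $O(1/d)$ on $S$. Likewise, the derivatives of $\chi w_jw_{j'}$ of order at most three are $O(1)$. With the adjoint $X^*v:=-\mathrm{div}(vX)$, we obtain

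$$|(X^*)^3(\chi w_jw_{j'})|\le Cd^{-3}.$$

The function $\psi$ is the third derivative of the cardinal B-spline $\Psi$ of degree four, that is, of the fivefold convolution of the indicator function of $[0,1]$. This spline is supported in $[0,5]$ and has values in $[0,1]$. Hence,

$$G(u):=\omega^{-3}\sum_l(\sigma_{j',l}-\sigma'_{j',l})\,\Psi\big(\omega(u-1)-5l\big)$$

satisfies $G'''=f_{j'}$ and $|G|\le\omega^{-3}$.

For $k=0,1,2$, the function $f_j(g_j)\,G^{(k)}(g_{j'})$ is Lipschitz on $S$. Its derivative along $X$ is $f_j(g_j)\,G^{(k+1)}(g_{j'})$, because $g_j$ is constant along the integral curves of $X$. Three integrations by parts give

$$|I_{jj'}|=\Big|\int(X^*)^3(\chi w_jw_{j'})\;f_j(g_j)\,G(g_{j'})\,ds\Big|\le Cd^{-3}\omega^{-3}.\qquad\square$$

**Lemma 7** *If $\eta$ is below a sufficiently small absolute constant and $\sigma,\sigma'$ differ in at least $N/4$ bits, then $\sum_{j\in J}I_{jj}\ge cm^2$.*

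**Proof** For small $\eta$, Lemma 5 and Cauchy's estimates give $|e_j|\le1/20$ and $|\partial_xg_j|\le2$ on $S$. Fix $|y|,|z|\le1/20$. Then $g_j<1$ at $x=3/4$ and $g_j>2$ at $x=9/4$.

Let $n_j$ be the number of $l$ with $\sigma_{j,l}\ne\sigma'_{j,l}$. Since $\int\psi^2=25/3\ge1$,

$$\int_{3/4}^{9/4}f_j(g_j)^2\,dx\ \ge\ \frac12\int_1^2f_j(u)^2\,du\ \ge\ \frac{n_j}{2\omega}.$$

Integrating over $y$ and $z$ and using $w_j\ge1/2$ yields $I_{jj}\ge n_j/(800\omega)$. The claim follows from $\sum_jn_j\ge N/4=m^2\omega/240$. □

**Proof of Proposition 2** Fix $\eta$ so small that Lemmas 6 and 7 apply. By Lemmas 4 and 6 and $\omega=Lm$,

$$\sum_{j\ne j'}|I_{jj'}|\le\frac{C}{L^3}\,|J|\sum_{v\in\mathbb Z^2\setminus\{0\}}\|v\|_\infty^{-3}\le\frac{Cm^2}{L^3}.$$

For all sufficiently large $L$, Lemma 7 thus gives

$$\int\chi E^2\,ds=\sum_{j,j'\in J}I_{jj'}\ge cm^2/2.$$

Consequently, $\max_S|E|\ge c_1m$ for a constant $c_1>0$ that does not depend on $L$ or $m$. We fix such an $L$ that also satisfies $15\eta/L\le c_1/2$. Lemma 3 then shows that

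$$\max_S|F_\sigma-F_{\sigma'}|\ \ge\ \frac{c_1\delta m}{2}=\frac{c_1\eta}{20L^2}\cdot\frac1{m^2}.\qquad\square$$
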